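# Making a Pool Easy: Completions for Active Learning of Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pool-based active learning of halfspaces. Some pools force every learner to query all of their points, yet a classical example shows that such a pool can become easy when more unlabeled points are added. We ask whether this is always possible, and how many points it takes. The new points must be fixed before any label is seen, and they must be labeled too. For a pool of $m$ points in $\mathbb R^d$ with minimal margin $\gamma$, let $\Lambda=\ln(2m/\gamma)$. We show that the pool is contained in a pool of $\tilde O(m^2d\Lambda)$ points whose optimal worst-case label complexity is $O(d^2\log^3(m\Lambda))$. If the pool is in general position, then $\tilde O(md^2\Lambda)$ points suffice. We also prove lower bounds in $\mathbb R^6$. Up to polylogarithmic factors, $m^2$ points are necessary for arbitrary pools, and $m\Lambda$ points are necessary in general position for all $\gamma$ from inverse polynomial to exponentially small in $m$.

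## 1. Introduction

In pool-based active learning, a learner is given a set of unlabeled examples and tries to find all their labels while asking a teacher for only a few. For halfspaces, the number of queries needed depends heavily on the pool. A pool of $m$ points on a line can be labeled by binary search, whereas $m$ points on a circle may all have to be queried (Dasgupta, 2004).

Gonen, Sabato and Shalev-Shwartz (2013) therefore measure a learner against $\mathrm{OPT}_{\max}$, the best worst-case label complexity on the given pool. Their algorithm, ALuMA, is efficient and is within a factor $O(d\log(2/\gamma(h)))$ of this optimum, where $\gamma(h)$ is the margin of the target labeling. They also analyze an example, adapted from Dasgupta (2005), in which a second circle is placed under the hard circle. Although there are now twice as many points to label, $\mathrm{OPT}_{\max}$ falls from $m$ to $O(\log m)$.

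We ask whether every pool has such a second circle. Call $Y\supseteq X$ a *$q$-completion* of the pool $X$ if $\mathrm{OPT}_{\max}(Y)\le q$. How small can a completion be, if $q$ is to be polynomial in the dimension and polylogarithmic in the pool size?

This question lies between pool-based learning and learning with membership queries. A learner that may synthesize each query after seeing the previous answers can label any pool with few queries (Meiser, 1993; Kane et al., 2018; Hopkins et al., 2020). In a completion, all the synthesis is done in advance, and the result is an ordinary pool. The only earlier general construction that we know of is implicit in the search method of Dobkin and Lipton (1976). It has size $m^{2^{O(d)}}$ and uses $2^{O(d)}\log m$ queries. To our knowledge, the smallest possible size has not been studied.

Let $\gamma$ be the smallest margin of any labeling of the pool. We show the following:

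1. Every pool has a completion whose size is nearly quadratic in $m$, and nearly linear in $d$ and in $\log(1/\gamma)$. Its label complexity is $d^2$ times a polynomial in $\log m$ and $\log\log(1/\gamma)$. Each added point is a combination of two pool points with a random coefficient.
2. For pools in general position, the size can be made nearly linear in $m$.
3. Already in $\mathbb R^6$, the quadratic size in the first result and the factor $\log(1/\gamma)$ in the second are necessary. This remains true if the added points are arbitrary and only the original points have to be labeled.

In geometric terms, every hyperplane arrangement with integer coefficients can be refined, using polynomially many hyperplanes, to one in which every chamber has $\tilde O(d^2)$ facets. We compare these results with other ways of extending the set of queries in Section 6.

## 2. On the challenges in completing a pool

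We start with the example that motivates the question.

**Example 1** (Dasgupta, 2005; Gonen et al., 2013). Let $X$ consist of the points $(\cos\theta,\sin\theta,1)$ for $m$ evenly spaced angles $\theta$, where $m$ is twice an odd number. Each point can be the only negative one, so $\mathrm{OPT}_{\max}(X)=m$. Now add the points $(\cos\theta,\sin\theta,0)$. Binary search on the new circle reveals the direction in which the target tilts. This tells the learner where to start a binary search on the old circle, and $O(\log m)$ queries label both circles.

There are three obstacles to extending this example.

First, the added points can create new difficulties. The three standard basis vectors form an easy pool, but adding the first circle to them raises $\mathrm{OPT}_{\max}$ to $\Omega(m)$. If each batch of points needs a further batch to make it easy, the process need not end.

Second, the teacher labels the new points according to the actual target vector $w$. Even if every labeling of $X$ can be realized with margin $\gamma$, this particular $w$ may be arbitrarily close to orthogonal to many pool points. Thus it is not enough to add points that locate $w$ up to some fixed angle.

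Third, one could add every query that some membership-query algorithm might make. However, its decision tree has a leaf for every labeling, so this only gives a size bound that is exponential in $d$.

We deal with the last two obstacles by measuring *ratios* $\langle w,x_j\rangle/\langle w,x_i\rangle$ on a logarithmic scale. We deal with the first by choosing the added points at random, which turns out to make them easy to label.

## 3. Definitions and Preliminaries

A *pool* is a finite list of nonzero vectors in $\mathbb R^d$. A *target* is a vector $w$ that is orthogonal to none of them, and it gives $x$ the label $\mathrm{sgn}\langle w,x\rangle$. We denote by $\mathrm{OPT}_{\max}(X)$ the least $q$ such that some deterministic learner finds all the labels of $X$, for every target, by querying at most $q$ points of $X$.

The *minimal margin* of $X$ is
$$\gamma(X)=\min_h\ \max_{\|v\|=1}\ \min_{x\in X}\ h(x)\langle v,x\rangle/\|x\|,$$
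where $h$ ranges over the labelings induced by targets. It is always positive. A pool of at least $d$ points is in *general position* if any $d$ of its points are linearly independent.

**Definition 2.** A pool $Y$ is a *$q$-completion* of $X$ if $Y\supseteq X$ and $\mathrm{OPT}_{\max}(Y)\le q$.

**Lemma 3** (Gonen et al., 2013, adapting Muroga et al., 1961). *If all the coordinates in $X$ are integers of absolute value at most $N$, then $\gamma(X)\ge(N\sqrt d)^{-(d+2)}$.*

For the upper bound, we assume without loss of generality that $X=\{x_1,\dots,x_m\}$ consists of pairwise non-parallel unit vectors, that $d\ge2$, and that $x_1,\dots,x_d$ is a basis of $\mathbb R^d$. We fix $0<\gamma\le\gamma(X)$ and write
$$\Lambda=\ln(2m/\gamma),\qquad \ell=\ln(m\Lambda),\qquad u_i(w)=\langle w,x_i\rangle,\qquad \lambda_{ji}(w)=u_j(w)/u_i(w).$$
The margin enters only through the next lemma.

**Lemma 4.** *If $x_j=\sum_{b\in A}a_bx_b$, where the vectors $x_b$, $b\in A$, are linearly independent, then $\sum_b|a_b|\le1/\gamma$. In particular, $|u_j(w)|\le\gamma^{-1}\max_{b\in A}|u_b(w)|$ for all $w$.*

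**Proof.** By independence, some labeling of $X$ gives $x_b$ the sign of $a_b$ whenever $a_b\neq0$. Let $v$ be a unit vector that realizes it with margin $\gamma$. Then $1\ge\langle v,x_j\rangle\ge\gamma\sum_b|a_b|$. ∎

We also use three standard facts.

- A pool of $N$ points has at most $2N^d$ labelings.
- If each of $k$ subsets of a finite set $U$ has more than $\beta|U|$ elements, then some *hitting set* of at most $1+\beta^{-1}\ln k$ elements of $U$ meets them all. This follows by random sampling.
- Every finite-dimensional normed space has a basis of unit vectors in which each coordinate of a vector $y$ has absolute value at most $\|y\|$ (Auerbach's lemma).

## 4. Results for Pool Completion

Our main result is that small completions always exist. All implied constants are absolute.

**Theorem 5.** *Every pool $X$ of $m$ points in $\mathbb R^d$ with minimal margin at least $\gamma$ has an $O(d^2\ell^3)$-completion of size*
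$$O(m^2d\,\ell\Lambda).$$
*If $X$ is in general position, then it has an $O(d^2\ell^3)$-completion of size*
$$O(md^2\ell\Lambda),$$
*on which the labels of $X$ itself can be found with $O(d\ell^3)$ queries.*

*In both cases the added points have the form $x_j-\lambda x_i$. The triples $(i,j,\lambda)$ can be drawn from a distribution that depends only on $m$, $d$ and $\gamma$, with success probability at least $1/2$.*

The proof is given in Section 5. It describes a learner with two phases. The first phase measures a few of the ratios $\lambda_{ji}(w)$ and infers rough estimates of the others. The second phase labels the added points. Once rough estimates are known, the distance between two hypotheses behaves like an $\ell_1$ norm on a space of dimension $O(d)$. Each round of queries then removes a constant fraction of the undetermined points.

Theorem 5 turns a relative guarantee into an absolute one. For instance, the guarantee of Gonen et al. (2013) shows that ALuMA labels the completed pool with $O(d^3\ell^3\log(2/\gamma'))$ queries, where $\gamma'$ is the margin of the target labeling on that pool.

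There is also a geometric consequence. The labelings of $Y$ correspond to the chambers of the arrangement $\{y^\perp:y\in Y\}$. A learner must make a query for each facet of the target's chamber, since otherwise it cannot rule out the adjacent chamber. Together with Lemma 3, this gives the following.

**Corollary 6.** *Every arrangement of $m\geq2$ hyperplanes through the origin of $\mathbb R^d$ with $b$-bit integer coefficients is contained in an arrangement of $m^2\cdot\mathrm{poly}(d,b,\log m)$ hyperplanes in which every chamber has $O(d^2\log^3(mb))$ facets.*

The next theorem shows that neither the factor $m^2$ nor the factor $\log(1/\gamma)$ in general position comes from our particular construction.

**Theorem 7.** *There is a constant $C$ with the following property. Let $q,n,L$ be positive integers, and let $t=2q+1$ and $m=2t^2n$. Call a pool $Y\supseteq X$ sufficient for $X$ if, for every target, the labels of $X$ can be found with $q$ queries to $Y$.*

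1. *There is a pool $X$ of $m$ points in $\mathbb R^6$, with $\gamma(X)\ge m^{-C}$, such that every sufficient pool has at least $m^2/(4t^3)$ points.*
2. *There is a pool $X$ of $m$ points in general position in $\mathbb R^6$, with $\gamma(X)\ge m^{-CL}$, such that every sufficient pool has at least $\min\{m^2/(4t^3),\ mL/(2t^2)\}$ points.*

The proof is in Appendix B. Every $q$-completion is sufficient, so the two theorems match as follows.

**Corollary 8.** *Let $C$ be a large enough constant, let $m$ be large, and let $q=\lceil C\ln^3m\rceil$. Consider pools of at most $m$ points in $\mathbb R^6$. Up to factors polylogarithmic in $m$, the worst-case size of a smallest $q$-completion is*

1. *$m^2$, over all pools with minimal margin at least $m^{-C}$;*
2. *$m\ln(1/\gamma)$, over pools in general position with minimal margin at least $\gamma$, for every $\gamma\in[e^{-m},m^{-C}]$.*

## 5. The completion algorithm

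We give two versions of the construction, which differ only in a graph $E$ on $[m]$. In the *dense* version, $E$ consists of all pairs. In the *sparse* version, which is used for pools in general position, $E$ consists of the pairs that meet $[d]$.

Let $C_0$ be a large constant, and set
$$\eta=\frac1{200},\qquad \epsilon=\frac{\eta}{4d},\qquad R=C_0d\ell,\qquad \kappa=\frac{\gamma}{64m^2R},\qquad \tau=\kappa^2 .$$
Write $s(a)=|a|+\tau$. Let $\nu$ be the measure on the projective line $\mathbb R\cup\{\infty\}$ with density
$$\frac{1}{(|\lambda|+\tau)(1+\tau|\lambda|)} .$$
It is invariant under $\lambda\mapsto1/\lambda$, and its total mass is $\|\nu\|\le4\ln(1+1/\tau)=O(\Lambda)$.

> **Algorithm 1: Completion**
>
> 1. Let $\Gamma$ be a set of $\lceil R|E|\,\|\nu\|\rceil$ nonzero reals that cut the projective line into arcs of equal $\nu$-mass.
> 2. For each edge $\{i,j\}\in E$ with $i<j$ and each $\lambda\in\Gamma$, form the *candidate* $x_j-\lambda x_i$.
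> 3. Keep each candidate independently with probability $p=R\|\nu\|/|\Gamma|$. Call the kept candidates *helpers*.
> 4. Return the pool $Y$ that consists of $X$ and the helpers.

We identify a candidate with its edge and its position $\lambda$. Given the label of $x_i$, the label of the candidate tells whether $\lambda_{ji}(w)>\lambda$. The same candidate is parallel to $x_i-\lambda^{-1}x_j$. By the invariance of $\nu$, we may therefore orient each edge as is convenient. We write $\lambda_e$ for the ratio on an oriented edge $e$.

Choose at most one interval on each edge, with total mass $a$, and let $Q$ be the set of candidates in these intervals. Since $p\le1/|E|$, we have
$$\big|\,p|Q|-Ra\,\big|\le1. \tag{1}$$

Let $W$ contain one target for each labeling of the pool formed by $X$ and all the candidates. There are $e^{O(\ell)}$ candidates, so $\ln|W|=O(d\ell)$. Every labeling of $Y$ is induced by a member of $W$. We may thus assume that the target is in $W$, and we let the version space $V$ be the set of members of $W$ that are consistent with the answers so far.

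### 5.1 Properties of the Completed Pool

**Lemma 9.** *Let $\rho$ be the $\nu$-mass of the interval between $a$ and $b$.*

1. *If $ab>0$, then $\rho\le|\ln(b/a)|$.*
2. *Suppose that $|a|\le1/(2\tau)$, and that either $|b-a|\le s(a)/2$ or $\rho\le1/8$. Then*
$$\frac{|b-a|}{3s(a)}\le\rho\le\frac{2|b-a|}{s(a)}.$$

**Proof.** The density is at most $1/|\lambda|$, which gives the first part. Within distance $s(a)/2$ of $a$, we have $s(a)/2\le|\lambda|+\tau\le3s(a)/2$ and $1\le1+\tau|\lambda|\le2$. So the density there is between $1/(3s(a))$ and $2/s(a)$. Each half of this window has mass at least $1/6$, hence under either assumption $b$ lies in the window. ∎

For $v,w\in W$, let $Q(v,w)$ be the set of candidates that they label differently. Let $\rho_e(v,w)$ be the mass of the interval between $\lambda_e(v)$ and $\lambda_e(w)$, and let $\rho(v,w)=\sum_{e\in E}\rho_e(v,w)$. We use these masses only when $v$ and $w$ agree on $X$. In that case they do not depend on the orientations, and $Q(v,w)$ is exactly the set of candidates in these intervals.

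**Definition 10.** Two targets $v,w$ are *close* if they agree on $X$ and $\rho_e(v,w)\le1/8$ for all $e\in E$.

The values $|u_j(w)|$ may range over widely separated scales, so we sort them into *layers*. Let $c_1$ maximize $|u_b(w)|$ over $b\in[d]$. For $a\ge2$, let $c_a$ maximize $|u_j(w)|$ over the indices that are not in layers $1,\dots,a-1$. Layer $a$ consists of the indices $j$ that are in no earlier layer and satisfy $|u_j(w)|>\kappa|u_{c_a}(w)|$. Using Lemma 4 for the first layer, we get
$$\kappa<|\lambda_{jc_a}(w)|\le1/\gamma\ \text{ for $j$ in layer $a$},\qquad |\lambda_{jc_a}(w)|\le\kappa\ \text{ for $j$ in later layers}. \tag{2}$$
In the dense version let $E(w)=E$. In the sparse version let $E(w)$ be the set of edges that meet the first layer.

For $r\ge0$, let $I_e(w,r)$ be the union of the intervals between $\lambda_e(w)$ and $\lambda_e(v)$, over all $v\in W$ that are close to $w$ and have $\rho(v,w)\le r$. This union is an interval. Let $D(w,r)$ be the set of candidates in the intervals $I_e(w,r)$ for $e\in E(w)$.

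The next lemma is the reason that the helpers need no helpers of their own. It bounds a local form of the disagreement coefficient of Hanneke (2007), and is proved in Appendix A.

**Lemma 11.** *For all $w\in W$ and $r\ge0$,*
$$\sum_{e\in E(w)}\nu(I_e(w,r))\le200\,d\,(r+1/R).$$

None of these definitions depends on which candidates are kept. We need only two properties of the random choice.

**Lemma 12.** *With probability at least $1/2$, both of the following hold.*

1. *On every edge, every closed interval of mass at least $\epsilon/3$ contains a helper.*
2. *For some $K=O(d\ell)$, the number of helpers in $Q$ is between $p|Q|/2-K$ and $2p|Q|+K$ whenever $Q$ is a set $Q(v,w)$, a set $D(w,r)$, or the set of all candidates.*

**Proof.** Cut the projective line into equal arcs of mass between $\epsilon/12$ and $\epsilon/6$. Every interval as in the first part contains one of them. By (1), a given arc on a given edge has no helper with probability at most
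$$\exp(1-R\epsilon/12)=\exp(1-C_0\ell/9600).$$
There are at most $e^{O(\ell)}\ln C_0$ such arcs in total, where the implied constant does not depend on $C_0$. We fix $C_0$ large enough that the first part fails with probability at most $1/4$.

For a fixed $w$, the sets $D(w,r)$ are nested, so only $e^{O(\ell)}$ of them are distinct. The second part therefore concerns $e^{O(d\ell)}$ sets. By the Chernoff bound, each of its inequalities fails with probability at most $e^{-K}$. A union bound completes the proof. ∎

From now on we assume that both properties hold. To *measure* an edge, the learner queries its two endpoints and finds the labels of all its helpers by binary search. This takes $O(\ell)$ queries.

**Lemma 13.** *After $e$ is measured, all $v,w\in V$ with $|\lambda_e(w)|\le1/(2\tau)$ satisfy*
$$|\lambda_e(v)-\lambda_e(w)|\le\epsilon\, s(\lambda_e(w)).$$

**Proof.** Let $a=\lambda_e(w)$. By Lemma 9, each of the intervals $[a-\epsilon s(a),a]$ and $[a,a+\epsilon s(a)]$ has mass at least $\epsilon/3$, so each contains a helper. Since $v$ agrees with $w$ on these two helpers and on the endpoints of $e$, the value $\lambda_e(v)$ lies between them. ∎

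### 5.2 Estimating the Ratios

The first phase alternates between sampling and inference, as in Meiser (1993) and Kane et al. (2017). The inference step uses a basis of maximal volume, known as a barycentric spanner (Awerbuch and Kleinberg, 2008). We apply it after rescaling the points in a way that depends on the unknown target.

**Lemma 14.** *With $O(d^2\ell^3)$ queries, a deterministic learner can ensure that any two members of $V$ are close, and that for each $w\in V$ all the edges outside $E(w)$ have been measured. In the sparse version, the labels of $X$ are determined after the first $O(d\ell^3)$ queries.*

**Proof.** The learner splits $[m]$ into at most $d$ *parts*, in stages. Let $Z$ be the set of indices not yet assigned to a part, initially $[m]$. A stage consists of Steps 1–3.

*Step 1: choosing a center.* Take $A\subseteq Z$ that indexes a basis of the span of $\{x_j:j\in Z\}$, with $A=[d]$ in the first stage. Scan $A$ while keeping a current center $c$. For each new $b\in A$, measure $\{c,b\}$, pick any $v\in V$, and keep whichever of the two indices has the larger value of $|u_\cdot(v)|$. At the end, query $x_c$.

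By Lemma 13, under every $w\in V$ the absolute value at the discarded index is at most $1+2\epsilon$ times that at the kept index. Hence
$$|u_b(w)|\le(1+2\epsilon)^d|u_c(w)|\le2|u_c(w)|\qquad\text{for all }b\in A,\ w\in V. \tag{3}$$
By Lemma 4, it follows that $|\lambda_{jc}(w)|\le2/\gamma\le1/(2\tau)$ for all $j\in Z$.

*Step 2: localizing.* Call $j\in Z$ *localized* if
$$|\lambda_{jc}(v)-\lambda_{jc}(v')|\le\eta\,s(\lambda_{jc}(v'))\qquad\text{for all }v,v'\in V.$$
Let $U$ be the set of indices in $Z$ that are not localized. We show how to halve $U$.

For $w\in V$ let $z_j^w=x_j/s(\lambda_{jc}(w))$. For $A'\subseteq Z$ with $|A'|\le d$, let $U(w,A')$ be the set of $j\in U$ such that $z_j^w$ is *not* a combination of $\{z_b^w:b\in A'\}$ with coefficients in $[-1,1]$. There are $e^{O(d\ell)}$ such sets. So some $S\subseteq U$ of size $O(d\ell)$ meets all those that have more than $|U|/2$ elements. The learner measures $\{c,j\}$ for every $j\in S$.

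Let $w$ be the target. Choose $A'\subseteq S$ that indexes a basis of maximal volume for the span of $\{z_j^w:j\in S\}$. By Cramer's rule, every $z_j^w$ with $j\in S$ has coefficients in $[-1,1]$ in this basis. Thus $S$ misses $U(w,A')$, and so $|U(w,A')|\le|U|/2$.

For $v$ in the new version space, put $y=v/u_c(v)-w/u_c(w)$. Lemma 13 gives $|\langle y,z_b^w\rangle|\le\epsilon$ for all $b\in A'$. Therefore every $j\in U\setminus U(w,A')$ satisfies
$$\frac{|\lambda_{jc}(v)-\lambda_{jc}(w)|}{s(\lambda_{jc}(w))}=|\langle y,z_j^w\rangle|\le d\epsilon=\frac\eta4 .$$
This holds for all $v\in V$, and it also implies $s(\lambda_{jc}(v))\ge s(\lambda_{jc}(w))/2$. Hence $j$ is localized. After $O(\log m)$ rounds, which use $O(d\ell^3)$ queries in total, all of $Z$ is localized.

*Step 3: forming a part.* Fix $v_0\in V$. The new part is $T=\{j\in Z:|\lambda_{jc}(v_0)|\ge\gamma\}$, and it contains $c$. By Lemma 4, $x_c$ is not in the span of $\{x_j:j\in Z\setminus T\}$. So removing $T$ from $Z$ lowers the rank.

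For $j\in T$ and $v\in V$, localization gives $\lambda_{jc}(v)/\lambda_{jc}(v_0)\in[1-2\eta,1+2\eta]$. In particular, the labels in $T$ are determined. Writing $e^{\pm a}$ for a number in $[e^{-a},e^a]$, we have for all $v,w\in V$ and $j\in T$,
$$\frac{u_j(v)}{u_j(w)}=\mu_T\,e^{\pm5\eta},\qquad\text{where }\mu_T=\frac{u_c(v)}{u_c(w)}>0. \tag{4}$$
For $j\in Z\setminus T$, localization gives $|\lambda_{jc}(v)|\le(1+2\eta)\gamma$. Hence
$$|\lambda_{ji}(v)|\le2\qquad\text{for all }i\in T,\ j\in Z\setminus T,\ v\in V. \tag{5}$$

In the dense version, the learner runs stages until $Z$ is empty, which takes at most $d$ stages.

In the sparse version, it runs only the first stage. All the edges used there meet $[d]$. The remaining points have rank less than $d$, so by general position there are at most $d-1$ of them. The learner queries them and makes each one a part of its own. At this point it has found the labels of $X$ with $O(d\ell^3)$ queries.

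*Step 4: linking the parts.* Fix $v_1\in V$. For every two parts $T$ and $T'$ that are joined by an edge, with $T$ formed first, the learner measures an edge $e^*$ that maximizes $|\lambda_{ji}(v_1)|$ among the edges with $i\in T$ and $j\in T'$. This takes $O(d^2\ell)$ queries.

We now check that any $v,w\in V$ are close. They agree on $X$. An edge inside a part has $\rho_e\le10\eta$, by (4) and Lemma 9. A measured edge has $\rho_e\le2\epsilon$, by Lemmas 13 and 9 applied with the orientation in which $|\lambda_e(w)|\le1$. This covers the edges between the leftover singletons of the sparse version.

Any other edge $e$ joins parts $T$ and $T'$ to which (5) applies. Let $e^*$ be the measured edge between them, orient both edges as above, and let $\theta=\lambda_{e^*}(v)/\lambda_{e^*}(w)$. Applying (4) to the pairs $(v,w)$ and $(v_1,w)$ gives
$$\lambda_e(v)=\theta\lambda_e(w)e^{\pm20\eta},\qquad |\lambda_e(w)|\le e^{20\eta}|\lambda_{e^*}(w)|\le2|\lambda_{e^*}(w)|.$$
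By (5) and Lemma 13, $|\theta-1|\,|\lambda_{e^*}(w)|\le\epsilon(|\lambda_{e^*}(w)|+\tau)$. It follows that $|\theta\lambda_e(w)-\lambda_e(w)|\le2\epsilon\,s(\lambda_e(w))$. The two parts of Lemma 9 now give $\rho_e\le4\epsilon+20\eta<1/8$.

Finally, consider the sparse version and any $w\in V$. By (3), each $j$ in the first part satisfies
$$|u_j(w)|\ge\tfrac\gamma2|u_c(w)|\ge\tfrac\gamma4\max_{b\in[d]}|u_b(w)|.$$
So $j$ is in the first layer of $w$. An edge outside $E(w)$ therefore joins two leftover singletons, and was measured in Step 4. ∎

### 5.3 Labeling the Helpers

The second phase follows the usual analysis of disagreement-based learning (Cohn et al., 1994; Hanneke, 2007).

**Lemma 15.** *After the first phase, $O(d^2\ell^2)$ further queries determine all the labels of $Y$.*

**Proof.** Let $U$ be the set of helpers on which $V$ is not unanimous. Let $h$ be the largest number of helpers on which two members of $V$ disagree. We claim that
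$$|U|\le800\,dh+O(d^2\ell). \tag{6}$$

Fix $w\in V$. By (1) and Lemma 12, every $v\in V$ satisfies
$$R\rho(v,w)\le p|Q(v,w)|+1\le2h+2K+1.$$
Let $r=(2h+2K+1)/R$. Each helper in $U$ lies on an unmeasured edge, which is in $E(w)$. It is also labeled differently by $w$ and some $v\in V$, and this $v$ is close to $w$. Thus $U\subseteq D(w,r)$. By Lemma 12, (1) and Lemma 11,
$$|U|\le2\big(200d(Rr+1)+1\big)+K,$$
which proves (6).

The learner queries a hitting set for all the sets $Q(v,v')\cap U$ that have more than $|U|/(3200d)$ elements. This takes $O(d\ln|W|)=O(d^2\ell)$ queries, and afterwards $h\le|U|/(3200d)$. By (6), at most $|U|/4+O(d^2\ell)$ helpers remain undetermined. After $O(\ell)$ rounds only $O(d^2\ell)$ remain, and the learner queries them all. ∎

**Proof (of Theorem 5).** Lemmas 14 and 15 give the query bounds. By Lemma 12, the number of helpers is at most $2R\|\nu\||E|+K=O(|E|d\ell\Lambda)$. We have $|E|\le m^2$ in the dense version and $|E|\le md$ in the sparse version. ∎

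## 6. Other Approaches: A Theoretical Comparison

A comparison query is a label query on a difference $x_i-x_j$, so comparisons amount to a fixed set of $O(m^2)$ additional points. Kane et al. (2017) show that with these queries the labels of $X$ can be found using $\tilde O(B\log m)$ queries, where $B$ is the bit length of a point. They also show that without a bound on the precision, $\Omega(m)$ queries may be needed in $\mathbb R^3$. In Theorem 5 the number of queries is polylogarithmic in $B$, and the added points are labeled as well. The nearly linear dependence on $B$ moves from the number of labels to the number of unlabeled points.

Kane et al. (2018) allow all the combinations $\alpha x_i-\beta x_j$, which they call generalized comparisons. Our helpers are of this form. Their learner chooses the coefficients adaptively and uses $O(d^4\log d\log m)$ queries, with no dependence on the precision. They ask whether, in each dimension, a fixed finite set of rules for forming queries from tuples of pool points would suffice. This is the closest earlier question that we know of. Theorem 5 does not settle it, since our set of coefficients depends on $m$ and $\gamma$. Hopkins et al. (2020) achieve $\tilde O(d\log m)$ queries with randomization and unrestricted adaptive synthesis. These two works bound the number of queries made in one run, while a completion must contain the queries of all possible runs.

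Another option is to draw more unlabeled examples from the data distribution. Sharma (2026) gives conditions under which this can replace membership queries, and shows that the number of examples needed has no bound that is uniform over the distributions satisfying them. Theorem 5 shows that polynomially many points suffice when they are built from the pool itself.

## 7. Discussion

We have shown that the phenomenon of the two circles is general. Every pool is part of an easy pool, whose size is polynomial in $m$, $d$ and $\log(1/\gamma)$. At moderate precision and in fixed dimension, the cost is nearly linear in general position, and can be nearly quadratic otherwise.

Several questions remain. For arbitrary pools, we do not know whether the factor $\log(1/\gamma)$ is needed on top of $m^2$, or whether there is always a completion of size $\mathrm{poly}(m,d)$ with comparable label complexity. We also do not know whether the factor $d^2$ in the label complexity can be reduced to $d$ with a completion of polynomial size. Lastly, our analysis assumes that the teacher labels the added points without error, and it would be interesting to allow noise.

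## Appendix A. Proof of Lemma 11

Fix $w$ and $r$. Throughout, $v$ ranges over the members of $W$ that are close to $w$ and have $\rho(v,w)\le r$. By Lemma 9, every oriented edge with $|\lambda_e(w)|\le1/\gamma$ satisfies
$$|\lambda_e(v)-\lambda_e(w)|\le\tfrac38\,s(\lambda_e(w)). \tag{7}$$

*Linearization.* Orient each $e=\{i,j\}\in E(w)$ so that $\lambda_e=\lambda_{ji}$ and $|\lambda_e(w)|\le1$. Put $e$ in $E_a$ if $i$ is in layer $a$. Then $j$ is in layer $a$ or in a later layer. In the sparse version only $a=1$ occurs. So in both versions, either $i=c_a$ or $\{c_a,i\}$ is an edge. By (2), (7) and $\tau=\kappa^2$,
$$\lambda_{ic_a}(v)/\lambda_{ic_a}(w)\in[1/2,\,3/2].$$
Define
$$v_a=\frac{v}{u_{c_a}(v)},\qquad g_e=\frac{x_j-\lambda_e(w)x_i}{s(\lambda_e(w))\,\lambda_{ic_a}(w)} .$$
The vector $g_e$ does not depend on $v$, and
$$\langle v_a,g_e\rangle=\frac{\lambda_{ic_a}(v)}{\lambda_{ic_a}(w)}\cdot\frac{\lambda_e(v)-\lambda_e(w)}{s(\lambda_e(w))}.$$
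Hence, by Lemma 9,
$$\tfrac14\rho_e(v,w)\le|\langle v_a,g_e\rangle|\le5\rho_e(v,w). \tag{8}$$

*Discarding distant layers.* We find vectors $\bar g_e$, which for $e\in E_a$ lie in a subspace of dimension $d_a$, such that
$$|\langle v_a,g_e-\bar g_e\rangle|\le\kappa\quad\text{for all }v,\qquad\text{and}\qquad\sum_ad_a\le5d. \tag{9}$$
In the sparse version, take $\bar g_e=g_e$ and $d_1=d$.

In the dense version, let $F_a$ be the span of the points in layers $a,a+1,\dots$, with $F_a=\{0\}$ beyond the last layer. Choose a basis of $F_{a+5}$ from the points in layers $a+5,a+6,\dots$, and extend it to a basis of $F_a$ using points in layers $a,\dots,a+4$. For $e\in E_a$, expand $g_e$ in this basis, and obtain $\bar g_e$ by deleting the terms that belong to the basis of $F_{a+5}$. We may take $d_a=\dim F_a-\dim F_{a+5}$, and these numbers sum to at most $5d$.

By Lemma 4 and (2), the absolute values of the coefficients of $g_e$ sum to at most $2/(\gamma\tau\kappa)=2/(\gamma\kappa^3)$. For a deleted basis vector $x_b$,
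$$\langle v_a,x_b\rangle=\lambda_{c_{a+1}c_a}(v)\cdots\lambda_{c_{a+4}c_{a+3}}(v)\,\lambda_{bc_{a+4}}(v).$$
By (2) and (7), each of the five factors has absolute value at most $2\kappa$. So the deleted terms contribute at most $64\kappa^2/\gamma\le\kappa$, which proves (9).

*Summing over the edges.* The last step is the standard bound on total sensitivity (see Langberg and Schulman, 2010). On the span of $\{\bar g_e:e\in E_a\}$, consider the norm $\|y\|_a=\sum_{e\in E_a}|\langle y,\bar g_e\rangle|$. Let $y_1,\dots,y_k$, with $k\le d_a$, be a basis given by Auerbach's lemma.

By (8) and (9), the orthogonal projection of $v_a$ on this span has norm at most $r'=5r+\kappa|E|$. Its coordinates therefore have absolute value at most $r'$, and
$$\sum_{e\in E_a}\max_v|\langle v_a,\bar g_e\rangle|\le r'\sum_{e\in E_a}\sum_{l=1}^k|\langle y_l,\bar g_e\rangle|=r'k\le r'd_a .$$
Also, by (8) and (9),
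$$\nu(I_e(w,r))\le2\max_v\rho_e(v,w)\le8\max_v|\langle v_a,\bar g_e\rangle|+8\kappa .$$
Summing over all the edges and using $\kappa|E|\le1/R$, we get
$$\sum_{e\in E(w)}\nu(I_e(w,r))\le40d\,(5r+\kappa|E|)+8\kappa|E|\le200d\,(r+1/R).\qquad∎$$

## Appendix B. Proof of Theorem 7

We start from the point–line configuration of Elekes (2002) and lift it by the quadratic map, which turns each line into a copy of the hard circle. Each copy needs an additional point at each of $L$ scales. We show that one point can serve many lines or many scales, but not both.

*The pools.* Identify $\mathbb R^6$ with the symmetric $3\times3$ matrices through their six free entries, and view targets as linear functionals. Matrix norms are operator norms. Let
$$G=\{(i,j,1):i\in[t],\ j\in[2tn]\},\qquad \mathcal L=\{(-a,1,-b):a\in[n],\ b\in[tn]\}.$$
Then $|G|=m\ge18$ and $|\mathcal L|=tn^2$. We call the members of $\mathcal L$ *lines*. Each line $\alpha=(-a,1,-b)$ has $\|\alpha\|\le m$, and is orthogonal to the $t$ points $z_{\alpha,k}=(k,ak+b,1)\in G$, for $k\in[t]$. For $r\in[L]$ let $\delta_r=m^{-15r}$.

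For the first part, set $L=tn$ and $X=\{zz^\top:z\in G\}$. The entries are integers of size at most $m^2$, so Lemma 3 gives $\gamma(X)\ge m^{-O(1)}$.

For the second part, add to each $zz^\top$ a symmetric matrix with entries in $\{0,\zeta,2\zeta,\dots,m^5\zeta\}$, where $\zeta=\delta_Lm^{-10}$. Choose these perturbations one at a time. The spans of at most five earlier points are covered by at most $m^5$ hyperplanes, and each hyperplane excludes at most a $1/(m^5+1)$ fraction of the choices. So $X$ can be put in general position. Each perturbation has norm at most $3\delta_Lm^{-5}$. After scaling by $1/\zeta$, Lemma 3 gives $\gamma(X)\ge m^{-O(L)}$.

In both cases we show that a sufficient pool $Y$ satisfies
$$|Y|\ge\min\{tn^2,\,nL\}. \tag{10}$$
This proves the theorem, since $tn^2=m^2/(4t^3)$ and $nL=mL/(2t^2)$. We may assume that $|Y|\le m^2$. Whenever we write $M\in Y$, we take $M$ rescaled to norm one.

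*The targets.* Define the functionals
$$P_0(M)=M_{11}+M_{33},\qquad P_k(M)=4(M_{11}-2kM_{13}+k^2M_{33})-M_{33}\quad(k\in[t]).$$
They all satisfy $|P_k(M)|\le m^2\|M\|$, and for $z\in\mathbb R^3$,
$$P_0(zz^\top)=z_1^2+z_3^2,\qquad P_k(zz^\top)=4(z_1-kz_3)^2-z_3^2 .$$

For each line $\alpha$, choose a unit vector $g_\alpha\in\mathbb R^3$ such that
$$|g_\alpha^\top M\alpha|\ge m^{-3}\|M\alpha\|\qquad\text{for all }M\in Y. \tag{11}$$
Such a vector exists, since a uniformly random unit vector fails for a given $M$ with probability at most $m^{-3}$. For $r\in[L]$ and $0\le k\le t$, let
$$f_{\alpha,r,k}(M)=g_\alpha^\top M\alpha+\delta_rP_k(M).$$
Say that $M\in Y$ *serves* the pair $(\alpha,r)$ if $f_{\alpha,r,0}(M)f_{\alpha,r,k}(M)\le0$ for at least three values of $k\in[t]$. For each such $k$,
$$-g_\alpha^\top M\alpha\ \text{ lies between }\ \delta_rP_0(M)\ \text{ and }\ \delta_rP_k(M). \tag{12}$$

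*Every pair is served.* Fix $(\alpha,r)$ and write $f_k=f_{\alpha,r,k}$. At the matrix $z_{\alpha,k}z_{\alpha,k}^\top$ we have $f_0\ge\delta_r$ and $f_k=-\delta_r$. The perturbation in the second part changes these values by at most $2m\cdot3\delta_Lm^{-5}<\delta_r$. So for each $k\in[t]$, the functionals $f_0$ and $f_k$ have strictly opposite signs at some point of $X$.

Perturb the functionals slightly, so that they vanish nowhere on $Y$ and keep all their nonzero signs. Run the learner on the target $f_0$. If no point serves $(\alpha,r)$, then each query distinguishes $f_0$ from at most two of $f_1,\dots,f_t$. Since $t>2q$, some $f_k$ gives the same answers as $f_0$, and the learner errs on one of the two.

*A point serves at most $\max\{L,tn\}$ pairs.* If $M$ serves $(\alpha,r)$, then (11) and (12) give
$$\|M\alpha\|\le\delta_1m^5. \tag{13}$$
If all the pairs served by $M$ have the same line, then there are at most $L$ of them. Suppose instead that they include distinct lines $\alpha$ and $\alpha'$, and let $z=\alpha\times\alpha'$. This is a nonzero integer vector with $\|z\|\le m^2$. Moreover $(z_1,z_3)\ne(0,0)$, because $\langle z,\alpha\rangle=0$ and $\alpha_2=1$.

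A unit vector $y\perp z$ is a combination of $\alpha$ and $\alpha'$. Its coefficients have absolute values $\|y\times\alpha'\|/\|z\|$ and $\|y\times\alpha\|/\|z\|$, which are at most $m$. By (13), $\|My\|\le2\delta_1m^6$. Let $\Pi=zz^\top/\|z\|^2$. Since $M$ is symmetric, it follows that $\|M-\Pi M\Pi\|\le4\delta_1m^6$.

The matrix $\Pi M\Pi$ is a multiple of $\Pi$, and $\|M\|=1$. Replacing $M$ by $-M$ does not change the pairs that it serves, so we may assume that
$$\|M-\Pi\|\le8\delta_1m^6\le\delta_1m^7. \tag{14}$$

Let $(\beta,r)$ be any pair served by $M$. By (13) and (14),
$$|\langle z,\beta\rangle|=\|z\|\,\|\Pi\beta\|\le m^2(\delta_1m^5+\delta_1m^8)<1.$$
This inner product is an integer, so it is zero. As $(z_1,z_3)\ne(0,0)$, at most $tn$ lines are orthogonal to $z$.

It remains to show that $\beta$ determines $r$. We have $P_0(zz^\top)\ge1$. The integer $P_k(zz^\top)$ is at least $1$ unless $|z_1-kz_3|\le|z_3|/2$, which happens for at most two values of $k$. So among the three values of $k$ for which (12) holds at $(\beta,r)$, one has $P_k(zz^\top)\ge1$. For this $k$, (14) shows that both $P_0(M)$ and $P_k(M)$ are at least $m^{-4}-\delta_1m^9\ge m^{-5}$. By (12),
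$$-g_\beta^\top M\beta\in[\delta_rm^{-5},\ \delta_rm^2].$$
The left side does not depend on $r$, and these intervals are disjoint for distinct values of $r$. Hence $M$ serves at most one pair for each line, and at most $tn$ pairs in all.

There are $tn^2L$ pairs, and each of them is served. Therefore $|Y|\ge tn^2L/\max\{L,tn\}$, which is (10). ∎
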